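\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\CC}{\mathcal{CC}}
\newcommand{\ox}{\bar x}
\newcommand{\dox}{\dot{\bar x}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\step}[1]{\smallskip\noindent{\em #1}}

\begin{document}
\begin{center}
{\bf STRONG IMPLICIT EULER APPROXIMATION AND OPTIMIZATION\\
OF ONE-SIDED LIPSCHITZIAN DIFFERENTIAL INCLUSIONS\\
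WITHOUT LIPSCHITZ CONTINUITY}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
Mordukhovich and Tian approximated local minimizers of the Bolza problem for relaxed one-sided Lipschitzian differential inclusions by optimal solutions of implicit Euler discretizations. For convergence in $W^{1,2}$ they required the velocity mapping to be, in addition, Lipschitzian or graph-convex. We prove that no additional assumption is needed if the mapping is autonomous or has bounded variation in time; it may even be discontinuous in the state. For general time dependence we determine exactly which concave moduli of continuity $\omega$ in the state guarantee $W^{1,2}$-convergence in dimensions $n\ge2$: those with $\int_0^1\omega(r)^{-2}dr=\infty$. In particular, the H\"older exponent $1/2$ is sufficient and no smaller one is. For each modulus violating this condition we construct a planar problem in which neither the discrete velocities nor the discrete optimal values converge to those of the original problem. The positive results hold in every $W^{1,p}$, $p<\infty$, and do not require Riemann integrability of the optimal velocity.\par}

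\section{Introduction and Problem Formulation}

We study the {\em generalized Bolza problem} $(P)$:
\begin{equation}\label{cost}
\text{minimize }\ J[x]:=\ph_0(x(T))+\int_0^Tf(x(t),\dot x(t),t)\,dt
\end{equation}
among the absolutely continuous arcs $x\colon[0,T]\to\R^n$ such that
\begin{gather}
\dot x(t)\in F(x(t),t)\ \text{ for a.e. }t\in[0,T],\qquad x(0)=x_0,\label{di}\\
x(T)\in\Omega,\qquad\ph_i(x(T))\le0\ \ (i\in I_1),\qquad\ph_i(x(T))=0\ \ (i\in I_2).\label{end}
\end{gather}
Here $F$ has nonempty convex compact values, $\Omega\subset\R^n$, and the index sets $I_1,I_2$ are finite. For $k\in\N$ let $h=h_k:=T/k$ and $t_j:=jh$. The {\em implicit Euler scheme} for \eqref{di} is
\begin{equation}\label{ie}
z_j\in z_{j-1}+hF(z_j,t_j),\quad j=1,\dots,k,\qquad z_0=x_0.
\end{equation}
Its solutions are called {\em discrete trajectories} and are identified with their piecewise linear interpolants.

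Since the cost depends on $\dot x$, uniform approximation of trajectories is not enough to justify a discretization of $(P)$. One needs {\em strong} approximation, in which the velocities converge in norm. For Lipschitzian $F$ and the explicit scheme, this is the basis of Mordukhovich's method of discrete approximations \cite{m95,m06}. Recent extensions treat Lipschitzian integro-differential inclusions \cite{bhm} and sweeping processes \cite{dmn}.

For uniform approximation, Lipschitz continuity can be replaced by the much weaker {\em relaxed one-sided Lipschitzian} (ROSL) condition of Donchev \cite{d91}. Filippov-type theorems and error estimates under this condition were obtained by Donchev and Farkhi \cite{df} and, for the implicit scheme, by Beyn and Rieger \cite{br}; see \cite{bf,jnv,r14} for later developments. However, the ROSL inequality restricts only one component of a difference of velocities, and only from one side, so it gives no direct control of its norm. We know of two earlier strong approximation theorems for this class of inclusions, and both add a hypothesis that supplies such control. Donchev, Farkhi and Mordukhovich \cite{dfm} treat the explicit scheme under the {\em modified} one-sided Lipschitzian (MOSL) condition, in which the two velocities in the ROSL inequality must also be close whenever the two states are close. Mordukhovich and Tian \cite[Theorems 3.1 and 4.1]{mt} treat \eqref{ie} for continuous ROSL mappings and reference arcs with Riemann integrable velocity. They obtain uniform convergence in general, and $W^{1,2}$-convergence if $F(\cdot,t)$ is locally Lipschitzian or locally graph-convex. Their conference abstract \cite{mta} announces $W^{1,2}$-convergence under the ROSL condition without mentioning these restrictions.

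Our aim is to decide how far the restrictions can be removed. There are three conclusions.

First, if $F$ is autonomous or has bounded variation in $t$, then {\em every} trajectory of a bounded upper semicontinuous ROSL inclusion is a $W^{1,p}$-limit of discrete trajectories for all $p<\infty$, with uniform error $o(\sqrt h)$.

Second, under the weak time regularity of \cite{mt}, the $W^{1,p}$-approximation holds as soon as $F(\cdot,t)$ has a modulus of continuity $\omega$ satisfying
\begin{equation}\label{yw}
\int_0^1\frac{dr}{\omega(r)^2}=\infty .
\end{equation}
Examples are $\omega(r)=\sqrt r$ and, near the origin, $\omega(r)=\sqrt{r\ln(1/r)}$. The integral test \eqref{yw} is familiar from the uniqueness theorem of Yamada and Watanabe \cite{yw} for scalar stochastic equations, which is not used here.

Third, condition \eqref{yw} is sharp. Every concave modulus violating it admits a planar counterexample. Thus the ROSL condition and continuity alone do not imply strong convergence.

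Section~2 collects the definitions and two lemmas. Section~3 proves the approximation theorem, and Section~4 deduces the strong convergence of discrete optimal solutions. Section~5 contains the counterexample and shows that our hypotheses do not imply the MOSL condition. Section~6 states what remains open.

\section{Basic Definitions and Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball, $\CC(\R^n)$ for the family of nonempty convex compact sets, and $d_H$ for the Hausdorff distance. The norm of $L^p[0,T]$ is $\|\cdot\|_p$. A {\em modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. The discrete Gronwall inequality is used in the following form: if $\beta\ge0$ and $0\le a_i\le\alpha+\beta\sum_{0\le\nu<i}a_\nu$ for $0\le i\le N$, then $a_N\le\alpha e^{\beta N}$.

\begin{Definition}[ROSL mappings \cite{d91}]
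A mapping $F\colon W\to\CC(\R^n)$, $W\subset\R^n$, is {\sc ROSL} with constant $l$ if for all $x_1,x_2\in W$ and $v_1\in F(x_1)$ some $v_2\in F(x_2)$ satisfies
\[
\la v_2-v_1,x_2-x_1\ra\le l|x_2-x_1|^2 .
\]
\end{Definition}

We may and do take $l\ge0$. The first lemma is the fixed point argument of Beyn and Rieger \cite{br} with a general convex side condition.

\begin{Lemma}[implicit step with a side condition]\label{kak}
Let $F\colon z+hm\B\to\CC(\R^n)$ be upper semicontinuous with values contained in $m\B$. Let $\psi(x,v)$ be continuous, and convex in $v$. If each set $F(x)$ contains a vector $v$ with $\psi(x,v)\le0$, then there is $v$ such that $v\in F(z+hv)$ and $\psi(z+hv,v)\le0$.
\end{Lemma}

\begin{proof}
The mapping $v\mapsto\{v'\in F(z+hv)\mid\psi(z+hv,v')\le0\}$ of $m\B$ into itself has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point.
\end{proof}

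The second lemma inserts the norm of the velocity difference into the ROSL inequality.

\begin{Lemma}[coercive form of the ROSL inequality]\label{mm}
Let $F\colon W\to\CC(\R^n)$ be ROSL with constant $l$, and let $d_H(F(x),F(x'))\le\omega(|x-x'|)$ on $W$ for a modulus $\omega$. Take $x_1\in W$, $w\in F(x_1)$, $r>0$, and $x=x_1+e$ with $x+r\B\subset W$. Then some $v\in F(x)$ satisfies
\begin{equation}\label{coer}
\la v-w,e\ra+r|v-w|\le l(|e|+r)^2+\omega(r)(|e|+r).
\end{equation}
\end{Lemma}

\begin{proof}
For $|\xi|\le r$ there is $v'\in F(x+\xi)$ with $\la v'-w,e+\xi\ra\le l|e+\xi|^2$, and there is $v\in F(x)$ with $|v-v'|\le\omega(r)$. Hence
\[
\max_{|\xi|\le r}\ \min_{v\in F(x)}\la v-w,e+\xi\ra
\]
does not exceed the right-hand side of \eqref{coer}. Both sets are convex and compact and the function is affine in each variable, so von Neumann's minimax theorem allows us to exchange the maximum and the minimum. The maximum over $\xi$ is the left-hand side of \eqref{coer}.
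\end{proof}

Let $\widehat f_F(x,\cdot,t)$ be the largest convex function not exceeding $f(x,\cdot,t)$ on $F(x,t)$; it equals $\infty$ outside this set. Denote by $\widehat J$ the functional \eqref{cost} with $\widehat f_F$ in place of $f$.

\begin{Definition}[relaxed intermediate local minimizers \cite{m95}]\label{rilm}
An arc $\ox$ satisfying \eqref{di} and \eqref{end} is a {\sc relaxed intermediate local minimizer} (r.i.l.m.) of $(P)$ if there is $\ve>0$ such that $J[\ox]=\widehat J[\ox]\le\widehat J[x]$ for all arcs $x$ satisfying \eqref{di}, \eqref{end}, $\|x-\ox\|_\infty<\ve$, and $\|\dot x-\dox\|_2^2<\ve$.
\end{Definition}

When the velocities are bounded, any other finite exponent in place of $2$ gives the same notion. If $f$ is convex in the velocity, then $\widehat J=J$ on trajectories of \eqref{di}.

\section{Strong Approximation via Implicit Euler Scheme}

Fix a trajectory $\ox$ of \eqref{di} and an open set $U$ containing $\ox([0,T])$. The standing assumptions are as follows.

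\begin{enumerate}
\item[\bf(H1)] There is $m>0$ such that $F(x,t)\in\CC(\R^n)$ and $F(x,t)\subset m\B$ on $U\times[0,T]$.
\item[\bf(H2)] For each $t$, the mapping $F(\cdot,t)$ is upper semicontinuous and ROSL on $U$ with a constant $l$ independent of $t$.
\item[\bf(H3)] The quantity $D(t,t'):=\sup_{x\in U}d_H(F(x,t),F(x,t'))$ tends to $0$ as $t'\to t$ for a.e.\ $t$.
\end{enumerate}

These are the standing assumptions of \cite{mt}, with continuity in $x$ weakened to upper semicontinuity. We state (H1) and (H2) for all $t$ because any analysis of \eqref{ie}, including that in \cite{mt}, uses them at the grid points. Choose $\rho>0$ so that $W(t):=\ox(t)+3\rho\B\subset U$ for all $t$. We will assume {\em one} of the following two conditions.

\begin{enumerate}
\item[\bf(S)] There is a modulus $\omega$ satisfying \eqref{yw} such that
\begin{equation}\label{mod}
d_H(F(x,t),F(x',t))\le\omega(|x-x'|)\quad\text{for all }t\in[0,T]\text{ and }x,x'\in W(t).
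\end{equation}
\item[\bf(V)] There is a nondecreasing function $V\colon[0,T]\to\R$ such that $D(t,t')\le|V(t)-V(t')|$ for all $t,t'$.
\end{enumerate}

Condition (V) holds for every autonomous mapping. Condition (S) holds, for small $\rho$, if $F(\cdot,t)$ is Lipschitzian near $\ox(t)$ uniformly in $t$. It also holds if the graph of $F(\cdot,t)$ over a ball of fixed radius about $\ox(t)$ is convex. Indeed, the support functions of $F(x,t)$ are then bounded and concave in $x$, hence uniformly Lipschitzian on a smaller ball.

Put $\ox_j:=\ox(t_j)$ and $\bar v_j:=(\ox_j-\ox_{j-1})/h$, and let $\bar v^k(t):=\bar v_j$ on $(t_{j-1},t_j]$. These are local averages of $\dox$, so $\|\bar v^k-\dox\|_1\to0$. The consistency error of $\ox$ is
\[
\delta_k:=h\sum_{j=1}^k\dist\big(\bar v_j,F(\ox_j,t_j)\big).
\]

\begin{Theorem}[strong approximation of ROSL differential inclusions]\label{sa}
Let $\ox$ be any trajectory of \eqref{di} for which {\rm(H1)--(H3)} hold together with {\rm(S)} or {\rm(V)}. Then for all large $k$ there are discrete trajectories $z^k$ of \eqref{ie} such that $z^k\to\ox$ in the norm of $W^{1,p}[0,T]$ for every $p\in[1,\infty)$. They can be chosen with the following further properties.

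{\bf(i)} If {\rm(S)} holds with $\omega(r)={\rm const}\cdot r^\alpha$, then $\bar\delta_k:=\delta_k+h_k\to0$ and
\[
\|\dot z^k-\bar v^k\|_1=
\begin{cases}
O\big(\bar\delta_k^{\,2-1/\alpha}\big)&\text{for }1/2<\alpha\le1,\\
O\big(1/|\ln\bar\delta_k|\big)&\text{for }\alpha=1/2.
\end{cases}
\]

{\bf(ii)} If {\rm(V)} holds, then $\|z^k-\ox\|_\infty=o(\sqrt{h_k})$.
\end{Theorem}

\begin{proof}
All the nodes constructed below lie in $U$, so all the velocities lie in $m\B$. It therefore suffices to prove their convergence in $L^1$ or in $L^2$. Steps 1 and 2 deal with (S), and Steps 3--6 with (V). The letters $C,C_0,C_1$ denote constants depending only on $m,l,T$ and, in the second case, on $V(T)-V(0)$.

\step{Step 1: a weighted energy estimate under {\rm(S)}.}
Let $2mh\le\rho$ and $16lh\le1$. Take numbers $0<r_0<\dots<r_k\le\rho$ with $r_j\le2r_{j-1}$, write $\omega_j:=\omega(r_{j-1})$, and put
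\[
\Sigma:=\frac{\delta_k^2}{r_0}+\sum_{j=1}^k\frac{h^2\omega_j^2}{r_j-r_{j-1}}+\omega(r_k)+r_k .
\]
We claim that there is $C_0$ such that, whenever $C_0\Sigma\le\rho$, some discrete trajectory satisfies
\begin{equation}\label{est}
\|\dot z-\bar v^k\|_1\le C_0\Sigma .
\end{equation}

Let $w_j$ be the projection of $\bar v_j$ onto $F(\ox_j,t_j)$ and let $d_j:=w_j-\bar v_j$, so that $h\sum|d_j|=\delta_k$. We construct $z_j=\ox_j+e_j$ inductively from $e_0=0$. Suppose that $|e_{j-1}|\le\rho$. Every $x\in z_{j-1}+hm\B$ then satisfies $x+r_{j-1}\B\subset W(t_j)$. Lemma~\ref{mm} applies at each such $x$ with $x_1=\ox_j$, $w=w_j$, and $r=r_{j-1}$. Since \eqref{coer} is a convex condition on $v$, Lemma~\ref{kak} yields $z_j=z_{j-1}+hv_j$ with $v_j\in F(z_j,t_j)$ such that $u_j:=v_j-w_j$ satisfies
\[
\la u_j,e_j\ra+r_{j-1}|u_j|\le2l|e_j|^2+2lr_{j-1}^2+\omega_j(|e_j|+r_{j-1}).
\]
From $e_j-e_{j-1}=h(u_j+d_j)$ we get $\frac12|e_j|^2-\frac12|e_{j-1}|^2\le h\la u_j+d_j,e_j\ra$. Combine these inequalities and divide by $r_{j-1}$. In terms of $E_j:=|e_j|^2/(2r_j)$ the result is
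\[
E_j+\frac{(r_j-r_{j-1})|e_j|^2}{2r_jr_{j-1}}+h|u_j|
\le E_{j-1}+\frac{h|e_j|}{r_{j-1}}\big(2l|e_j|+\omega_j+|d_j|\big)+h\big(2lr_k+\omega(r_k)\big).
\]
The growth of the weights absorbs the term containing $\omega_j|e_j|$, because Young's inequality and $r_j\le2r_{j-1}$ give
\[
\frac{h\omega_j|e_j|}{r_{j-1}}\le\frac{(r_j-r_{j-1})|e_j|^2}{2r_jr_{j-1}}+\frac{h^2\omega_j^2}{r_j-r_{j-1}} .
\]
Using also $|e_j|^2\le4r_{j-1}E_j$ and summing, we obtain for all $i\le j$ that
\begin{equation}\label{sum}
E_i+h\sum_{\nu=1}^i|u_\nu|\le8lh\sum_{\nu=1}^iE_\nu+2\delta_k\sqrt{E^*/r_0}+C\Sigma,
\qquad E^*:=\max_{\nu\le j}E_\nu .
\end{equation}
As $8lh\le1/2$, Gronwall's inequality gives $E^*\le C(\sqrt{\Sigma E^*}+\Sigma)$, and hence $E^*\le C\Sigma$. We substitute this into \eqref{sum} and note that $2\delta_k\le\delta_k^2/r_0+r_0\le\Sigma$. It follows that
\[
|e_j|\le h\sum_{\nu=1}^j|v_\nu-\bar v_\nu|\le h\sum_{\nu=1}^j|u_\nu|+\delta_k\le C_0\Sigma
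\]
with $C_0$ independent of $j$. If $C_0\Sigma\le\rho$, the induction continues up to $j=k$ and proves \eqref{est}.

\step{Step 2: choice of the weights.}
By convexity of the distance function,
\[
\delta_k\le\sum_{j=1}^k\int_{t_{j-1}}^{t_j}\dist\big(\dox(t),F(\ox_j,t_j)\big)\,dt .
\]
The integrand is bounded a.e.\ by $2m$ and by $D(t,t_j)+\omega(mh)$. Thus $\delta_k\to0$ by (H3) and dominated convergence.

Given $0<a<R\le\rho$, put $I:=\int_a^R\omega(r)^{-2}dr$ and define $r_j$ by $\int_a^{r_j}\omega(r)^{-2}dr=jI/k$. Then $r_j-r_{j-1}\ge\omega_j^2I/k$, whence
\begin{equation}\label{sig}
\Sigma\le\frac{\delta_k^2}a+\frac{T^2}I+\omega(R)+R .
\end{equation}
For fixed $a$ and $R$, the requirement $r_j\le2r_{j-1}$ is met for large $k$. By \eqref{yw}, the right-hand side of \eqref{sig} becomes arbitrarily small if we take first $R$ small, then $a$ small, and then any sufficiently large $k$. Together with \eqref{est} and $\|\bar v^k-\dox\|_1\to0$, this proves the convergence under (S).

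To get (i) for $\alpha>1/2$, take $a=\bar\delta_k^{1/\alpha}$ and $R=2a$ in \eqref{sig}. For $\alpha=1/2$ take $a=\bar\delta_k$ and $R=\bar\delta_k^{1/2}$. The latter choice is admissible because $r_j/r_{j-1}=\bar\delta_k^{-1/(2k)}\le h_k^{-1/(2k)}\to1$.

\step{Step 3: elementary moves under {\rm(V)}.}
The numbers $\delta_k$ are of no use now, since $F(\cdot,t)$ may be discontinuous. We rely on the numerical dissipation of the implicit scheme, which is classical for monotone operators \cite{nsv,ru}. We also give the reference arc its own clock, in the spirit of the doubling of variables in \cite{cl}, and sample its velocity at shifted times, as in randomized Euler methods \cite{st}. Unlike monotonicity, the ROSL condition compares each discrete velocity with only one reference point. The rule for short moves below is what allows us to change the shift at a small cost.

Fix an integer $K\ge2$ and put $M:=K^2$. At each stage we have a current node $(z_j,t_j)$, a reference pair $(y,\tau)\in\R^n\times[0,T]$, and the energy
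\[
E:=|z_j-y|^2+K(t_j-\tau)^2 .
\]
Call $s$ {\em regular} if $w:=\dox(s)$ exists and lies in $F(\ox(s),s)$. For such $s$ pick $\tilde w\in F(\ox(s),t_{j+1})$ with $|\tilde w-w|\le|V(t_{j+1})-V(s)|$. Suppose that $z_j+hm\B\subset U$, which will be checked in Step~5. Lemma~\ref{kak} with $\psi(x,v)=\la v-\tilde w,x-\ox(s)\ra-l|x-\ox(s)|^2$ gives $z_{j+1}=z_j+hv$ with $v\in F(z_{j+1},t_{j+1})$ and
\[
\la v-w,z_{j+1}-\ox(s)\ra\le\Lambda_{j+1}:=l|z_{j+1}-\ox(s)|^2+|V(t_{j+1})-V(s)|\,|z_{j+1}-\ox(s)| .
\]
We call this an {\em Euler step guided by $s$}. For any $y'\in\R^n$ we have the identity
\begin{align*}
|z_{j+1}-y'-hw|^2-|z_j-y'|^2={}&2h\la v-w,z_{j+1}-\ox(s)\ra-h^2\la v-w,v\ra\\
&+2h\la v-w,\ox(s)-y'-\tfrac h2w\ra ,
\end{align*}
and consequently
\begin{equation}\label{one}
|z_{j+1}-y'-hw|^2\le|z_j-y'|^2+2h\Lambda_{j+1}+\tfrac{h^2}2\big(|w|^2-|v|^2\big)+4mh\,|\ox(s)-y'-\tfrac h2w| .
\end{equation}

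A {\em move} of length $\ell\in(0,h]$ with sample time $s$ replaces $(y,\tau)$ by $(y+\ell w,\tau+\ell)$ and makes at most one Euler step guided by $s$. Let $E'$ be the energy after the move.

In a {\em full move}, where $\ell=h$, we always make the step. By \eqref{one} with $y'=y$,
\begin{equation}\label{full}
E'-E\le2h\Lambda_{j+1}+\tfrac{h^2}2\big(|w|^2-|v|^2\big)+4mh\,|\ox(s)-y-\tfrac h2w| .
\end{equation}

In a {\em short move}, where $\ell<h$, we make the step if and only if
\[
\chi:=\la z_j-y,w\ra+K(t_j-\tau)<0 .
\]
If $\chi\ge0$, then $E'=E-2\ell\chi+\ell^2(|w|^2+K)$. If $\chi<0$, we use \eqref{one} with $y'=y-(h-\ell)w$ and observe that
\[
|z_j-y'|^2+K(t_{j+1}-\tau-\ell)^2=E+2(h-\ell)\chi+(h-\ell)^2(|w|^2+K).
\]
In both cases the term containing $\chi$ is nonpositive. Therefore
\begin{equation}\label{short}
E'-E\le\big[2h\Lambda_{j+1}-\tfrac{h^2}2|v|^2\big]+4mh\,|\ox(s)-y|+CKh^2,
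\end{equation}
where the bracket is omitted if no step is made.

\step{Step 4: blocks of moves.}
Let $a_b:=bMh$ for $b=0,1,\dots$. Block $b$ starts from the reference pair $(\ox(a_b),a_b)$ and the current node, which we denote by $(z(T_b),T_b)$. Its initial energy is
\[
E_b=|z(T_b)-\ox(a_b)|^2+K(T_b-a_b)^2,\qquad\text{with }T_0=0\text{ and }E_0=0 .
\]
The block depends on parameters $(\theta,\sigma)\in(0,1)^2$ and consists of $M+1$ moves with the following lengths and sample times:
\begin{align*}
\ell_0&=\theta h,&s_0&=a_b+\sigma h/2;\\
\ell_i&=h,&s_i&=a_b+(i-\tfrac12+\theta)h\quad(1\le i\le M-1);\\
\ell_M&=(1-\theta)h,&s_M&=a_{b+1}-\sigma h/2 .
\end{align*}
For almost all $(\theta,\sigma)$ every $s_i$ is regular; put $w_i:=\dox(s_i)$. Direct integration shows that
\begin{equation}\label{unb}
\int_0^1\!\!\int_0^1\sum_{i=0}^M\ell_i\,g(s_i)\,d\theta\,d\sigma=\int_{a_b}^{a_{b+1}}g(t)\,dt
\quad\text{for every integrable }g .
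\end{equation}
Let $\bar w$ be the mean of $\dox$ on $[a_b,a_{b+1}]$, and set
\[
\nu_b:=\int_{a_b}^{a_{b+1}}|\dox-\bar w|\,dt,\qquad S:=\nu_b+\sum_{i=0}^M\ell_i|w_i-\bar w| .
\]
The reference point runs along the polygon $y(\cdot)$ that starts from $y(a_b)=\ox(a_b)$ and has slopes $w_i$ on consecutive intervals of lengths $\ell_i$. Clearly $|y(t)-\ox(t)|\le S$ on $[a_b,a_{b+1}]$. For a full move, $s_i$ is the midpoint of its interval, so the last norm in \eqref{full} is at most $S$. For the two short moves, the norm $|\ox(s)-y|$ in \eqref{short} is at most $S+mh$.

At the end of the block we reset the reference point from $y(a_{b+1})$ to $\ox(a_{b+1})$. With $\Delta:=y(a_{b+1})-\ox(a_{b+1})$, this changes the energy by
\[
2\la z(T_{b+1})-\ox(a_{b+1}),\Delta\ra-|\Delta|^2\le2\la z(T_b)-\ox(a_b),\Delta\ra+2(2M+1)mhS .
\]
Adding all the changes gives
\[
E_{b+1}-E_b\le Q-\frac h2\int_{T_b}^{T_{b+1}}|\dot z|^2dt+2h\sum_{T_b<t_j\le T_{b+1}}\Lambda_j+CKh^2,
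\]
where
\[
Q:=2\la z(T_b)-\ox(a_b),\Delta\ra+\frac h2\sum_{i=0}^M\ell_i|w_i|^2+12mMhS .
\]
The quantity $Q$ is a bounded measurable function of $(\theta,\sigma)$ that does not depend on the Euler steps made within the block. By \eqref{unb}, the mean of $\Delta$ is $0$ and the mean of $S$ is $2\nu_b$. Before starting the block, we choose $(\theta,\sigma)$ so that all the $s_i$ are regular and $Q$ does not exceed its mean. Then
\begin{equation}\label{block}
\frac{E_{b+1}-E_b}h\le\frac12\int_{a_b}^{a_{b+1}}\!|\dox|^2dt-\frac12\int_{T_b}^{T_{b+1}}\!|\dot z|^2dt
+2\!\!\sum_{T_b<t_j\le T_{b+1}}\!\!\Lambda_j+C(Kh+M\nu_b).
\end{equation}
We perform block $b$ as long as $\max\{a_b,T_b\}+(M+1)h\le T$, and we denote by $B$ the first index for which this fails. There are at most $T/(Mh)$ blocks. For fixed $K$ we have $\sum_b\nu_b\to0$ as $k\to\infty$, since local averages of $\dox$ converge to $\dox$ in $L^1$.

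\step{Step 5: an a priori bound.}
Put $A:=(m^2T/2+1)e^{8lT}$. We show by induction that $E_b\le Ah$ for all $b\le B$, provided that $K$ is large and $k$ exceeds a threshold depending on $K$. Suppose that the bound holds for $E_0,\dots,E_b$ and that block $b$ is to be performed. The nodes of any block $\beta\le b$ stay within $\sqrt{Ah}+CMh$ of $\ox(a_\beta)$, so the condition $z_j+hm\B\subset U$ holds for large $k$. If a step of block $\beta$ is guided by $s$ and ends at $(z_j,t_j)$, then for large $k$
\begin{gather*}
|z_j-\ox(s)|\le\sqrt{E_\beta}+CMh\le2\sqrt{Ah},\\
|t_j-s|\le\sqrt{E_\beta/K}+(M+1)h\le\lambda:=2\sqrt{Ah/K}.
\end{gather*}
Extend $V$ by constants outside $[0,T]$. By telescoping,
\[
\sum_j\big[V(t_j+\lambda)-V(t_j-\lambda)\big]\le\lceil2\lambda/h\rceil\,\big(V(T)-V(0)\big)\le C\lambda/h .
\]
Since $\sqrt{Ah}\,\lambda/h=2A/\sqrt K$, these estimates yield
\[
2\sum_{0<t_j\le T_{b+1}}\Lambda_j\le8lM\sum_{\beta\le b}E_\beta+CM^2h+\frac C{\sqrt K}.
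\]
Now sum \eqref{block} over the blocks. The terms $CKh$ contribute at most $CK/M=C/K$. The terms $CM^2h$ and $CM\sum_\beta\nu_\beta$ tend to zero as $k\to\infty$. Hence, for large $k$,
\begin{equation}\label{glob}
\frac{E_{b+1}}h\le\frac12\int_0^{a_{b+1}}|\dox|^2dt-\frac12\int_0^{T_{b+1}}|\dot z|^2dt+8lMh\sum_{\beta\le b}\frac{E_\beta}h+\frac{C_1}{\sqrt K},
\end{equation}
where $C_1$ does not depend on $K$ and the threshold for $k$ does not depend on $b$. The same inequality holds for all smaller indices. If $K\ge C_1^2$, Gronwall's inequality gives $E_{b+1}\le Ah$, which completes the induction.

By the stopping rule, $T-T_B\le\sqrt{E_B}+(M+1)h$. We extend $z$ to $[0,T]$ by arbitrary Euler steps, using Lemma~\ref{kak} with $\psi=0$; for large $k$ they stay near $\ox(T)$. The resulting discrete trajectory satisfies
\begin{equation}\label{unif}
\|z-\ox\|_\infty\le C\Big(\max_{b\le B}\sqrt{E_b}+Mh\Big).
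\end{equation}

\step{Step 6: convergence of the velocities.}
Keep $K$ fixed. By \eqref{unif}, $z\to\ox$ uniformly as $k\to\infty$. It follows that
\[
\kappa_k:=\max_{t\in[0,T]}\Big|\int_0^t\la\dot z-\dox,\dox\ra\,ds\Big|\to0 ;
\]
to see this, approximate the second factor in $L^1$ by a smooth function and integrate by parts. Expanding $|\dot z|^2=|(\dot z-\dox)+\dox|^2$ and using $|a_b-T_b|\le\sqrt{Ah}$, we deduce from \eqref{glob} that
\[
\frac{E_b}h+\frac12\int_0^{T_b}|\dot z-\dox|^2dt\le8lMh\sum_{\beta<b}\frac{E_\beta}h+\frac{C_1}{\sqrt K}+\kappa_k+C\sqrt h,\qquad b\le B .
\]
Gronwall's inequality, \eqref{unif}, and $T_B\to T$ now give
\[
\limsup_{k\to\infty}\Big(\frac{\|z-\ox\|_\infty^2}{h_k}+\|\dot z-\dox\|_2^2\Big)\le\frac C{\sqrt K}.
\]
Letting $K=K(k)\to\infty$ sufficiently slowly proves the convergence under (V) together with (ii).
\end{proof}

\section{Strong Convergence of Discrete Optimal Solutions}

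Let $\ox$ be a r.i.l.m.\ of $(P)$, and let $\mathcal G:=\{(x,v,t)\mid x\in U,\ t\in[0,T],\ v\in F(x,t)\}$. We add the following assumptions on the cost and the endpoint data.

\begin{enumerate}
\item[\bf(H4)] The restriction of $f$ to $\mathcal G$ is bounded. It is continuous in $(x,v)$ for each $t$, and for a.e.\ $t$ it is jointly continuous at every point $(x,v,t)\in\mathcal G$.
\item[\bf(H5)] On $U$, the function $\ph_0$ is continuous and the functions $\ph_i$, $i\in I_1\cup I_2$, are Lipschitzian with constant $L$. The set $\Omega$ is closed near $\ox(T)$.
\end{enumerate}

Decrease $\ve$ in Definition~\ref{rilm} so that $\ve\le\rho$ and $\Omega\cap(\ox(T)+\ve\B)$ is closed. Given tolerances $\eta_k\to0$, we use the discrete problems $(P_k)$ of \cite{mt}:
\[
\text{minimize }\ J_k[z]:=\ph_0(z_k)+h\sum_{j=1}^kf\Big(z_j,\frac{z_j-z_{j-1}}h,t_j\Big)+\|\dot z-\dox\|_2^2
\]
over the discrete trajectories of \eqref{ie} such that
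\begin{gather}
\max_j|z_j-\ox_j|\le\ve/2,\qquad\|\dot z-\dox\|_2^2\le\ve/2,\label{loc}\\
z_k\in\Omega+\eta_k\B,\qquad\ph_i(z_k)\le L\eta_k\ \ (i\in I_1),\qquad|\ph_i(z_k)|\le L\eta_k\ \ (i\in I_2).\label{dend}
\end{gather}

The next theorem improves \cite[Theorem~4.1(ii)]{mt}. Its derivation from Theorem~\ref{sa} follows the compactness argument of \cite{m95,mt}, adapted to upper semicontinuous mappings.

\begin{Theorem}[strong convergence of discrete minimizers]\label{opt}
Let $\ox$ be a r.i.l.m.\ of $(P)$ for which {\rm(H1)--(H5)} hold together with {\rm(S)} or {\rm(V)}. Let $\eta_k\to0$ and $\eta_k\ge|z^k(T)-\ox(T)|$ for large $k$, where $z^k$ is given by Theorem~{\rm\ref{sa}}; under {\rm(V)} one may take $\eta_k=\sqrt{h_k}$. Then $(P_k)$ has an optimal solution for all large $k$. Every sequence $\ox^k$ of optimal solutions converges to $\ox$ in the norm of $W^{1,p}[0,T]$ for all $p\in[1,\infty)$, and $J_k[\ox^k]\to J[\ox]$.
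\end{Theorem}

\begin{proof}
For large $k$ the trajectory $z^k$ satisfies \eqref{loc} and \eqref{dend}. The feasible set of $(P_k)$ is compact by (H2) and (H5), and $J_k$ is continuous on it. Thus an optimal solution $\ox^k$ exists. Every subsequence of $\{\dot z^k\}$ has a further subsequence converging to $\dox$ a.e. By (H4) and dominated convergence, $J_k[z^k]\to J[\ox]$, and so
\begin{equation}\label{ub}
\limsup_{k\to\infty}J_k[\ox^k]\le J[\ox].
\end{equation}

For $x\in U$ consider the convex compact set $\Gamma(x,t):=\co\{(v,f(x,v,t))\mid v\in F(x,t)\}$. Then
\[
\widehat f_F(x,v,t)=\inf\{a\mid(v,a)\in\Gamma(x,t)\}.
\]
Let $\Theta$ be a set of full measure on which the a.e.\ statements of (H3) and (H4) hold. By (H2) and (H3), $F$ is jointly upper semicontinuous at the points of $U\times\Theta$. By (H4), so is $\Gamma$. In particular, $\widehat f_F$ is lower semicontinuous on $U\times\R^n\times\Theta$, which ensures its measurability along trajectories in $U$.

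Put $f^k(t):=f(\ox^k(t_j),\dox^k(t),t_j)$ on $(t_{j-1},t_j)$ and $c_k:=\|\dox^k-\dox\|_2^2$. From any subsequence extract a further one along which $c_k\to c$, $\ox^k\to\tilde x$ uniformly, and $(\dox^k,f^k)\to(\dot{\tilde x},\phi)$ weakly in $L^2$. The upper semicontinuity of $\Gamma$ gives
\[
\dist\big((\dox^k(t),f^k(t)),\Gamma(\tilde x(t),t)\big)\to0\quad\text{for a.e. }t .
\]
By Mazur's theorem, $(\dot{\tilde x}(t),\phi(t))\in\Gamma(\tilde x(t),t)$ a.e. Hence $\tilde x$ solves \eqref{di}, and $\widehat f_F(\tilde x(t),\dot{\tilde x}(t),t)\le\phi(t)$ a.e. Passing to the limit in \eqref{loc} and \eqref{dend} shows that $\tilde x$ is an admissible competitor in Definition~\ref{rilm}. Along the subsequence we therefore have
\[
J[\ox]+c\le\widehat J[\tilde x]+c\le\ph_0(\tilde x(T))+\int_0^T\phi\,dt+c=\lim J_k[\ox^k]\le J[\ox],
\]
where the last inequality is \eqref{ub}. Thus $c=0$ and the limit equals $J[\ox]$. Since the initial subsequence was arbitrary and the velocities are bounded, the theorem follows.
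\end{proof}

\section{Sharpness of the Modulus Condition}

We now show that \eqref{yw} cannot be weakened. In the example below the error has coordinates $(y,s)$. Discretization pushes $s$ upward. A non-Lipschitzian drift then amplifies $s$ unless either the $y$-velocity is near its extreme values, or $y$ follows a curve that oscillates too fast to be followed.

\begin{Theorem}[failure of strong approximation]\label{cex}
Let $\omega$ be a modulus with $\int_0^1\omega(r)^{-2}dr<\infty$, and let $T=1$. There are a bounded mapping $F\colon\R^2\times[0,1]\to\CC(\R^2)$, a $C^1$ trajectory $\ox$ of \eqref{di}, and a number $c_0>0$ with the following properties.

{\bf(i)} Each mapping $F(\cdot,t)$ is ROSL on $\R^2$ with constant $0$.

{\bf(ii)} $d_H(F(x,t),F(x',t'))\le\omega(|x-x'|+|t-t'|)$ for all $x,x',t,t'$.

{\bf(iii)} For infinitely many $k$, every discrete trajectory $z$ of \eqref{ie} satisfies $\|\dot z-\dox\|_1\ge c_0$.
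\end{Theorem}

\begin{proof}
We may replace $\omega$ by a small multiple of itself. It thus suffices to assume that $\omega(1)\le1$ and to obtain (ii) with $C\omega$ in place of $\omega$, where $C$ is an absolute constant.

\step{Step 1: a regular minorant of $\omega$.}
Let $\tilde\omega:=\omega$ on $[0,1]$ and $\tilde\omega(r):=\omega(1)r$ for $r\ge1$. Put
\[
\mu_0(r):=\inf_{\lambda\ge1}\lambda^{-1/4}\tilde\omega(\lambda r),\qquad r>0 .
\]
Then $0<\mu_0\le\tilde\omega$, the ratio $\mu_0(r)/r^{1/4}$ is nondecreasing, and $\mu_0(r)/r$ is nonincreasing. In particular, $\mu_0$ is continuous. Moreover,
\[
\int_0^\infty\frac{dr}{\mu_0(r)^2}\le\sum_{i\ge0}2^{(i+1)/2}\int_0^\infty\frac{dr}{\tilde\omega(2^ir)^2}<\infty .
\]
The function $\mu(r):=\int_{1/2}^1\mu_0(\lambda r)\,d\lambda$ is $C^1$, lies between $\mu_0/4$ and $\mu_0$, and inherits both monotonicity properties. Hence on $(0,1]$
\begin{equation}\label{mu}
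0<\mu\le\omega,\qquad\frac{\mu(r)}{4r}\le\mu'(r)\le\frac{\mu(r)}r,\qquad\int_0^1\frac{dr}{\mu(r)^2}<\infty .
\end{equation}
Set $\mu(0):=0$ and redefine $\mu(r):=\mu(1)$ for $r>1$. Then $\mu\le\min\{1,\omega\}$ is nondecreasing and $\mu(r)/r$ is nonincreasing, so $\mu$ is subadditive. The integral condition forces $\mu(r)/r\to\infty$ as $r\downarrow0$.

\step{Step 2: four auxiliary functions.}
Let $s_*:=\int_0^1\mu(r)^{-1}dr$. Define $r(s):=0$ for $s\le0$, $r(s):=1$ for $s\ge s_*$, and $\int_0^{r(s)}\mu(\varrho)^{-1}d\varrho=s$ in between. This function is nondecreasing and $1$-Lipschitzian, with $r'=\mu(r)$ on $(0,s_*)$.

Define $\gamma$ on $[0,1]\times\R$ by $\gamma(0,t):=0$ and
\[
\gamma(r,t):=r-\big|r-\dist(t,4R\Z)\big|\quad\text{for }R\le r\le2R,\quad R=\tfrac12,\tfrac14,\tfrac18,\dots .
\]
At both $r=R$ and $r=2R$ the formula gives $\dist(t,2r\Z)$, so the pieces agree. We have $0\le\gamma\le r$, and $\gamma$ is $2$-Lipschitzian in $r$ and $1$-Lipschitzian in $t$. For each of these dyadic numbers $R$,
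\begin{equation}\label{saw}
\gamma(r,t)=|t-t_*|\quad\text{if }t_*\in4R\Z,\quad0<r\le2R,\quad|t-t_*|\le r .
\end{equation}
Indeed, $r\in[R',2R']$ for some dyadic $R'\le R$, and $\dist(t,4R'\Z)=|t-t_*|\le r$.

For $\zeta\in\R$ and $r\in[0,1]$ let
\[
P(\zeta,r):=\begin{cases}0&\text{if }\zeta\le0,\\ \mu(r)\zeta^2/r^2&\text{if }0<\zeta\le r,\\ \mu(\zeta)&\text{if }\zeta>r.\end{cases}
\]
This function is nondecreasing in $\zeta$, nonincreasing in $r$, and locally Lipschitzian where $r>0$. It satisfies
\begin{equation}\label{pm}
|P(\zeta,r)-P(\tilde\zeta,\tilde r)|\le3\mu(|\zeta-\tilde\zeta|)+2\mu(|r-\tilde r|).
\end{equation}
For the estimate in $\zeta$, use subadditivity on $[r,\infty)$, and on $[0,r]$ use the Lipschitz constant $2\mu(r)/r$ together with $d\,\mu(r)/r\le\mu(d)$ for $d\le r$. For the estimate in $r$ it suffices to take $0<\zeta\le r<\tilde r$. The difference is then at most $\mu(r)(1-r^2/\tilde r^2)\le2\mu(\tilde r)(\tilde r-r)/\tilde r\le2\mu(\tilde r-r)$.

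Finally, choose negative integer powers of two $H_1>H_2>\dots$ decreasing so fast that
\[
\mu(H_{i+1})\le\frac{\mu(H_i)}2,\qquad4\pi\sum_{\nu<i}\frac{\mu(H_\nu)}{H_\nu}\le\frac{\mu(H_i)}{H_i},
\]
and put $g(t):=\sum_i\mu(H_i)\cos(2\pi t/H_i)$. Then $|g|\le2$. Splitting the series according to whether $H_i\le|t-t'|$ gives $|g(t)-g(t')|\le(4+4\pi)\mu(|t-t'|)$. On the grid with $h=H_i$ we have
\begin{equation}\label{drift}
\frac12\mu(h)\le\beta_j:=g(t_j)-\frac1h\int_{t_{j-1}}^{t_j}g(t)\,dt\le\frac52\mu(h).
\end{equation}
Indeed, each cosine with index $\nu\ge i$ equals $1$ at the grid points and has mean zero on the grid intervals. These terms contribute between $\mu(h)$ and $2\mu(h)$. The sum of the remaining terms has Lipschitz constant at most $\mu(h)/(2h)$.

\step{Step 3: the mapping.}
Fix $\eta:=2^{-48}$ and $c:=32\sqrt\eta=2^{-19}$. For $(y,s)\in\R^2$ write
\[
r=r(s),\qquad\zeta:=y-\gamma(r,t),\qquad p_\pm:=P(\pm\zeta,r)-c\mu(r)\in[-1,1],
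\]
and define the trapezoid
\[
G(y,s,t):=\co\big\{(\eta,p_+),\ (-\eta,p_-),\ (\eta,1),\ (-\eta,1)\big\}.
\]
Set
\[
\ox(t):=\Big(0,\int_0^tg(\tau)\,d\tau\Big),\qquad F(x,t):=G(x-\ox(t),t)+\dox(t),\qquad x_0:=0 .
\]
Since $0\in G(0,0,t)$, the arc $\ox$ is a trajectory. The estimates of Step~2 and the subadditivity of $\mu$ give (ii) with $C\mu\le C\omega$ in place of $\omega$.

\step{Step 4: the ROSL property.}
Fix $t$ and two points $x_1,x_2$, and let $(\Delta y,\Delta s):=x_2-x_1$. For (i) it is enough to prove that
\begin{equation}\label{supp}
\min_{v\in G(x_2,t)}\la v,x_2-x_1\ra\le\min_{v\in G(x_1,t)}\la v,x_2-x_1\ra .
\end{equation}
If $\Delta s\le0$, both sides equal $\Delta s-\eta|\Delta y|$. If $\Delta s>0$, put $q:=\Delta y/\Delta s$ and parametrize the line through $x_1,x_2$ by its coordinate $s$. Along this line let $\xi:=-\zeta$ if $q\ge0$ and $\xi:=\zeta$ if $q<0$, and let $\Pi(s):=P(\xi(s),r(s))$. Then $\xi$ is Lipschitzian and $\xi'\le-|q|+2r'$ a.e. Since one of the numbers $P(\pm\zeta,r)$ is zero,
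\[
\min_{v\in G}\la v,(q,1)\ra=\min\{2\eta|q|,\Pi(s)\}-\eta|q|-c\mu(r(s)).
\]
We show that this continuous function of $s$ is nonincreasing, which implies \eqref{supp}. This is clear for $s\le0$, where $r=0$ and $\xi$ is nonincreasing. For $s>0$ the function is locally Lipschitzian. The minimum on the right has derivative zero a.e.\ on the set where $\Pi\ge2\eta|q|$. It therefore suffices to check that $\Pi'\le c\mu'(r)r'$ a.e.\ on the set where $\Pi<2\eta|q|$.

If $\xi'\le0$, then $\Pi'\le0$ by the monotonicity properties of $P$. If $\xi'>0$, then $|q|<2r'\le2\mu(r)$. Hence $\Pi<4\eta\mu(r)=P(2\sqrt\eta\,r,r)$, and so $\xi<2\sqrt\eta\,r$. In this range $P(\cdot,r)$ has Lipschitz constant $4\sqrt\eta\,\mu(r)/r$. As $P$ is nonincreasing in $r$ and $\xi'\le2r'$, we conclude from \eqref{mu} that
\[
\Pi'\le8\sqrt\eta\,\frac{\mu(r)}r\,r'\le32\sqrt\eta\,\mu'(r)r'=c\mu'(r)r' .
\]

\step{Step 5: growth of the discrete error.}
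Suppose that (iii) fails for every $c_0>0$. Then along a subsequence of the stepsizes $h=H_i$ there are discrete trajectories with $\|\dot z-\dox\|_1\to0$. All limits below refer to this subsequence. Write
\[
(y_j,s_j):=z_j-\ox(t_j),\quad u_j:=\frac{y_j-y_{j-1}}h,\quad r_j:=r(s_j),\quad\zeta_j:=y_j-\gamma(r_j,t_j).
\]
Then $h\sum|u_j|\to0$ and $r^*:=\max_jr_j\to0$. The scheme says that $(u_j,(s_j-s_{j-1})/h-\beta_j)\in G(y_j,s_j,t_j)$. The lower side of this trapezoid has height $\frac12(1+u/\eta)p_++\frac12(1-u/\eta)p_-$ at abscissa $u$. Together with \eqref{drift}, this gives $|u_j|\le\eta$, $|s_j-s_{j-1}|\le4h$, and
\begin{equation}\label{grow}
\frac{s_j-s_{j-1}}h\ge\frac12\Big(1-\frac{|u_j|}\eta\Big)\big(P(|\zeta_j|,r_j)+\mu(h)\big)-c\mu(r_j).
\end{equation}

Let $N(s):=\mu(\max\{r(s),h\})$ and $\Phi(s):=\int_0^sN(\sigma)^{-1}d\sigma$. Since $N$ is nondecreasing, $\Phi$ is concave, and therefore $\Phi(s_j)-\Phi(s_{j-1})\ge(s_j-s_{j-1})/N(s_j)$. Call an index $j\in\{1,\dots,k\}$ {\em active} if $r_j\le64h$ or $|\zeta_j|\ge r_j/64$. For an active index we have $P(|\zeta_j|,r_j)+\mu(h)\ge2^{-12}N(s_j)$. Let $n_k$ be the number of active indices. Dividing \eqref{grow} by $N(s_j)$ and summing, we get for large $k$
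\begin{equation}\label{contr}
2^{-13}\Big(hn_k-\frac h\eta\sum_j|u_j|\Big)-c\le\Phi(s_k)\le\int_0^{r^*}\frac{dr}{\mu(r)^2}.
\end{equation}
The last inequality is trivial if $s_k\le0$, and otherwise it follows from $r'=\mu(r)$. By \eqref{mu} the right-hand side of \eqref{contr} tends to zero. Hence $\limsup hn_k\le2^{13}c=1/64$.

\step{Step 6: counting the active indices.}
We reach a contradiction by proving that $\liminf hn_k\ge1/40$. For large $k$ we have $|r_j-r_{j-1}|\le4\mu(r^*)h\le h/20$. Divide $\{1,\dots,k\}$ into consecutive groups as follows. Let $j$ be the first index not yet used. If $r_j\le64h$, the next group is the single active index $j$. Otherwise take the dyadic number $R$ with $R/2<r_j\le R$, and let the group consist of the $5R/h$ indices starting from $j$. Note that $R/8$ is a multiple of $h$. If too few indices remain, we discard them; their number is at most $10r^*/h=o(1/h)$.

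In a group of the second kind, $R/4\le r_i\le2R$ for all its indices $i$. The group contains all the grid points of some interval $[t_*,t_*+R/4)$ with $t_*\in4R\Z$. By \eqref{saw}, $\zeta_i=y_i-(t_i-t_*)$ at these points. Pair each $t_i\in[t_*,t_*+R/8)$ with $t_i+R/8$. The two values of $\zeta$ in a pair differ by at least $(1-\eta)R/8\ge R/16$. One of them thus has absolute value at least $R/32$, and its index is active. So the group contains at least $R/(8h)$ active indices, which is $1/40$ of its size. This gives $hn_k\ge1/40-o(1)$ and proves (iii).
\end{proof}

\begin{Corollary}[characterization of admissible moduli]\label{char}
For a modulus $\omega$ and a dimension $n\ge2$, the following are equivalent.

{\bf(a)} Condition \eqref{yw} holds.

{\bf(b)} Every trajectory $\ox$ for which {\rm(H1)--(H3)} and \eqref{mod} hold is a $W^{1,2}$-limit of discrete trajectories as $k\to\infty$.

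{\bf(c)} Every r.i.l.m.\ $\ox$ for which {\rm(H1)--(H5)} and \eqref{mod} hold is a $W^{1,2}$-limit of optimal solutions of $(P_k)$ as $k\to\infty$, for suitable $\eta_k\to0$.
\end{Corollary}

\begin{proof}
By Theorems~\ref{sa} and~\ref{opt}, (a) implies (b) and (c). If (a) fails, take $F$ and $\ox$ from Theorem~\ref{cex}, adding $n-2$ coordinates with zero velocity. Then (b) fails. Let $\ph_0:=0$ and $f(x,v,t):=|v-\dox(t)|^2$, with no endpoint constraints. The integrand is continuous and convex in $v$, and $\ox$ is a global minimizer with $J[\ox]=0$. Hence (c) fails as well.
\end{proof}

In this last problem even the optimal values fail to converge to $J[\ox]=0$, with or without the penalty term and the constraints \eqref{loc}. Indeed, by Theorem~\ref{cex}(iii) and the uniform continuity of $\dox$, there are infinitely many $k$ for which the running cost of every discrete trajectory is at least $c_0^2/2$.

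\begin{Remark}[comparison with the MOSL condition]
The MOSL condition of \cite{dfm} implies continuity in $x$, so it does not follow from (H1)--(H3) and (V). It does not follow from (H1)--(H3) and (S) either. On the strip $|y|<1$, with $y^\pm:=\max\{\pm y,0\}$, let
\[
G_0(y,s):=\co\big\{(1,\sqrt{y^+}),\ (-1,\sqrt{y^-}),\ (1,1),\ (-1,1)\big\}.
\]
This mapping is H\"older continuous with exponent $1/2$. It is ROSL with constant $0$ by the argument used for $s\le0$ in Step~4 above, and $0\in G_0(0)$. For $\theta,y>0$ and $x=(y,\theta\sqrt y)$, every $v\in G_0(x)$ with first component $u$ satisfies $\la v,x\ra\ge y\,(u+\theta(1+u)/2)$. The MOSL condition with a constant $l$ would provide such vectors with $\la v,x\ra\le l|x|^2$ and $v\to0$ as $y\downarrow0$. This would give $\theta/2\le l\theta^2$, which is false for small $\theta$.
\end{Remark}

\section{Concluding Remarks}

For bounded ROSL inclusions, strong convergence of the implicit Euler approximations follows from regularity in either one of the two variables. In the state variable the exact requirement is \eqref{yw}. In the time variable bounded variation is sufficient, while Theorem~\ref{cex} shows that H\"older continuity with an exponent below $1/2$ is not. We do not know whether (V) can be replaced by H\"older continuity in time with an exponent in $[1/2,1)$. We also do not claim that the rates in Theorem~\ref{sa}(i) are optimal.

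By Theorem~\ref{opt}, the constraints \eqref{loc} are inactive at the discrete minimizers for large $k$. The necessary optimality conditions for $(P_k)$ in \cite[Section~5]{mt} do not require Lipschitz continuity of $F$. Passing to the limit in them under (S) or (V) would require bounds on the discrete adjoint arcs, which are not obtained here.

\small
\begin{thebibliography}{99}

\bibitem{bf} R. Baier and E. Farkhi, Discrete Filippov-type stability for one-sided Lipschitzian difference inclusions, preprint, University of Bayreuth (2017).

\bibitem{br} W.-J. Beyn and J. Rieger, The implicit Euler scheme for one-sided Lipschitz differential inclusions, {\em Discrete Contin. Dyn. Syst. Ser. B} {\bf 14} (2010), 409--428.

\bibitem{bhm} A. Bouach, T. Haddad and B. S. Mordukhovich, Discrete approximations and optimality conditions for integro-differential inclusions, arXiv:2408.02856 (2024).

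\bibitem{cl} M. G. Crandall and T. M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, {\em Amer. J. Math.} {\bf 93} (1971), 265--298.

\bibitem{dmn} Y. Dang, B. S. Mordukhovich and D. Nguyen, Optimization of a perturbed implicit sweeping process by constrained discontinuous controls, arXiv:2610.21384 (2026).

\bibitem{d91} T. Donchev, Functional differential inclusions with monotone right-hand side, {\em Nonlinear Anal.} {\bf 16} (1991), 543--552.

\bibitem{df} T. Donchev and E. Farkhi, Stability and Euler approximation of one-sided Lipschitz differential inclusions, {\em SIAM J. Control Optim.} {\bf 36} (1998), 780--796.

\bibitem{dfm} T. Donchev, E. Farkhi and B. S. Mordukhovich, Discrete approximations, relaxation, and optimization of one-sided Lipschitzian differential inclusions in Hilbert spaces, {\em J. Differential Equations} {\bf 243} (2007), 301--328.

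\bibitem{jnv} A. Jourani, D. Narv\'aez and E. Vilches, A Filippov theorem for Volterra sweeping processes with one-sided Lipschitz perturbation, arXiv:2609.14456 (2026).

\bibitem{m95} B. S. Mordukhovich, Discrete approximations and refined Euler--Lagrange conditions for nonconvex differential inclusions, {\em SIAM J. Control Optim.} {\bf 33} (1995), 882--915.

\bibitem{m06} B. S. Mordukhovich, {\em Variational Analysis and Generalized Differentiation, II: Applications}, Springer, Berlin, 2006.

\bibitem{mt} B. S. Mordukhovich and Y. Tian, Implicit Euler approximation and optimization of one-sided Lipschitzian differential inclusions, arXiv:1410.2207 (2014).

\bibitem{mta} B. S. Mordukhovich and Y. Tian, Implicit Euler approximation and optimization of one-sided Lipschitzian differential inclusions, AMS meeting abstract 1108-53-498.

\bibitem{nsv} R. H. Nochetto, G. Savar\'e and C. Verdi, A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations, {\em Comm. Pure Appl. Math.} {\bf 53} (2000), 525--589.

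\bibitem{r14} J. Rieger, Semi-implicit Euler schemes for ordinary differential inclusions, arXiv:1308.3641 (2013).

\bibitem{ru} J. Rulla, Error analysis for implicit approximations to solutions to Cauchy problems, {\em SIAM J. Numer. Anal.} {\bf 33} (1996), 68--87.

\bibitem{st} G. Stengle, Numerical methods for systems with measurable coefficients, {\em Appl. Math. Lett.} {\bf 3} (1990), 25--29.

\bibitem{yw} T. Yamada and S. Watanabe, On the uniqueness of solutions of stochastic differential equations, {\em J. Math. Kyoto Univ.} {\bf 11} (1971), 155--167.

\end{thebibliography}
\end{document}
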